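\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\def\RR{\mathbb{R}}
\def\Rd{\mathbb{R}^d}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\ud{\,\mathrm{d}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\sS{\mathsf{S}}
\def\sd{\mathsf{d}}
\def\Real{\operatorname{Re}}

\title{Duality, Integral Norms and Expansions in Reproducing Kernel Banach Spaces on Curved Domains}
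\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive definite function $\Phi$ of Mat\'ern type generates reproducing kernel Banach spaces $\cB_\Phi^p(\Omega)$ on every domain $\Omega$. We show that for $p\neq2$ their structure is governed by the curvature of the boundary. On a polyhedron, $\cB_\Phi^p(\Omega)$ is isomorphic to $\ell_q$, where $q$ is the conjugate exponent, and its dual is isomorphic to $\cB_\Phi^q(\Omega)$. If the boundary has a $C^1$ piece which is not flat, then this duality fails for every pairing, the space does not embed into any $L_t$ with $1\le t<\infty$, and it has no unconditional expansion, even locally. These statements come from one structure theorem: the dual space contains, in a locally complemented way, Calder\'on's spaces of analytic functions for the interpolation couples $(\ell_p^n,\ell_2^n)$. As consequences, the Gram tensors of the associated support vector machines cannot be diagonalized up to uniform constants, the $L_p$ Paley--Wiener space of a ball in dimension $d\ge2$ is not a quotient of $L_p$ and has no unconditional basis, and the spherical polynomials in $L_p(\mathbb S^d)$ are not uniformly isomorphic to the spaces $\ell_p^N$.
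\end{abstract}

\section{Introduction}

Kernel methods for scattered data and for statistical learning are usually analyzed in a reproducing kernel Hilbert space; see the books \cite{SC,Wendland}. On a bounded domain $\Omega$ three properties of this space are in constant use. It is its own dual, its functions extend linearly to $\Rd$, and its norm is given by the coefficients of a Mercer expansion.

Banach space versions were proposed in \cite{EF,ZXZ}. Fasshauer, Hickernell and Ye \cite{FHY} obtained explicit support vector machine (SVM) solutions in the reproducing kernel Banach space (RKBS) $\cB_\Phi^p(\Rd)$ with the norm
\begin{equation}\label{e:norm}
\norm{f}_{\cB_\Phi^p(\Rd)}=\Big((2\pi)^{-d/2}\int_{\Rd}\frac{|\hat f(\xi)|^q}{\hat\Phi(\xi)}\ud\xi\Big)^{1/q},
\qquad p^{-1}+q^{-1}=1.
\end{equation}
Its dual is $\cB_\Phi^q(\Rd)$. For the space $\cB_\Phi^p(\Omega)$ of restrictions they had to use a kernel on the nonsymmetric domain $\Rd\times\Omega$, and they trace this to the difficulty of describing the dual by functions on $\Omega$ \cite[Theorem~5.6 and Remark~5.7]{FHY}. Xu and Ye \cite{XY} later built RKBSs from generalized Mercer series. Those spaces are copies of classical sequence spaces, so that duality and expansions hold by construction. One would like to know whether the spaces of \cite{FHY} have the same properties. The Sobolev spaces $W_p^m(\Omega)$ suggest that they do when the boundary is smooth.

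In this paper we prove the opposite. Let $p\ne2$, $d\ge2$, and let $\hat\Phi$ decay algebraically, as it does for the Mat\'ern functions. Theorem~\ref{t:dichotomy} shows that, among bounded piecewise $C^1$ domains, each of the relations
\[
\cB_\Phi^p(\Omega)'\cong\cB_\Phi^q(\Omega),\qquad \cB_\Phi^p(\Omega)\cong\ell_q
\]
holds \emph{if and only if $\Omega$ is a polyhedron}. Here $\cong$ denotes an arbitrary isomorphism. According to Theorem~\ref{t:curved}, a single curved piece of the boundary excludes every formula
\[
\norm{f}_{\cB_\Phi^p(\Omega)}\asymp\Big(\int\abs{Tf}^t\ud\mu\Big)^{1/t},
\]
whatever the linear operator $T$, the measure $\mu$ and the exponent $1\le t<\infty$. In particular there is no analogue of the description of Sobolev norms by derivatives or differences. The same theorem excludes all unconditional expansions, whether by eigenfunctions, wavelets or redundant frames.

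The reason is given by Theorem~\ref{t:structure}. Consider the $\CC^n$-valued Hardy space of the upper half-plane with the norm
\[
\Big(\int_{-\infty}^0\norm{h(s)}_2^p\ud s+\int_0^\infty\norm{h(s)}_p^p\ud s\Big)^{1/p}.
\]
After a conformal map onto a strip, this is the $L_p$ form of the space from which Calder\'on \cite{Calderon} defined complex interpolation. We show that it is locally complemented in $\cB_\Phi^p(\Omega)'$, with a constant independent of $n$, as soon as $\Omega$ is curved. Section~\ref{s:Calderon} establishes the required properties of this model space, and Section~\ref{s:construct} constructs it from the boundary. Section~\ref{s:examples} gives applications to SVMs with finitely many data, to Paley--Wiener spaces and to eigenfunctions on compact manifolds.

The closest earlier result is Fefferman's theorem \cite{Fefferman} that the indicator of a ball is not an $L_p$ Fourier multiplier. With Rudin's averaging argument \cite{Rudin} it shows that the Paley--Wiener space of the ball is not complemented in $L_p$, and the same reasoning rules out linear extension operators. It does not determine the isomorphic type of the space, because uncomplemented subspaces of $\ell_p$ can be isomorphic to $\ell_p$ \cite{BDGJN,Rosenthal}. Marzo \cite{Marzo} used Fefferman's theorem to exclude complete interpolating families for spherical polynomials when $p\neq2$. For $p=2$, Ortega-Cerd\`a \cite{OC} recently excluded Riesz bases of exponentials on balls. These two results concern isomorphisms given by point values, whereas ours concern all isomorphisms. Subspaces of $L_p$ without local unconditional structure have been obtained by special constructions; see \cite{KT,Pisier} and the references there.

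\begin{remark}
Several tools below are borrowed. The magnification of the boundary in Lemma~\ref{l:blowup} follows the argument of Y.~Meyer used in \cite{Fefferman}. The strips in Lemma~\ref{l:strips} are a variant of the Besicovitch families in \cite{Keich,Sawyer}. Averaging an unconditional expansion over signs, as in Lemma~\ref{l:S}, goes back to \cite{GL,JLS}. Theorem~\ref{t:poly} adapts the extension operator of Rychkov \cite{Rychkov}, and Corollary~\ref{c:manifold} uses transplantation as in \cite{KST}.
\end{remark}

\section{Banach Spaces}\label{s:Banach}

All spaces are complex and all dual pairings $\langle\cdot,\cdot\rangle$ are bilinear. Throughout, $1<p,q<\infty$ are conjugate exponents. The letters $\epsilon_k,\epsilon_k'$ under an expectation $\EE$ denote independent random signs. We write $\lesssim$ and $\asymp$ for inequalities up to constant factors.

\begin{definition}\label{d:invariants}
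Let $\cX$ be a Banach space. For $1\le t<\infty$, let $\sd_t(\cX)$ be the infimum of all $D$ for which there are a measure $\mu$ and a linear map $T:\cX\to L_t(\mu)$ with $\norm{x}\le\norm{Tx}\le D\norm{x}$.

Let $\chi(\cX)$ be the infimum of all $\Lambda$ with the following property. For all finite-dimensional subspaces $E\subseteq\cX$ and $F\subseteq\cX'$ there are sequences $\lambda_j\in E'$ and $\mu_j\in F'$ such that, for $x\in E$ and $x'\in F$,
\begin{equation}\label{e:S}
\langle x,x'\rangle=\sum_j\lambda_j(x)\mu_j(x'),\qquad
\sS(x,x'):=\sum_j\abs{\lambda_j(x)\mu_j(x')}\le\Lambda\norm{x}\norm{x'}.
\end{equation}
The infimum of the empty set is $\infty$.
\end{definition}

The constant $\chi(\cX)$ is finite if $\cX$ has local unconditional structure in the sense of Gordon and Lewis \cite{GL}. This covers all complemented subspaces of Banach lattices. It also covers all spaces with an unconditionally convergent expansion $x=\sum_j\langle x,x_j'\rangle x_j$, whether or not the $x_j$ form a basis. For reflexive spaces, $\chi(\cX')=\chi(\cX)$.

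We use the following classical facts. The first three can be found in \cite{AK}; the passage from real to complex scalars affects only constants.
\begin{enumerate}
\item[(F1)] If $\sd_t(E)$ is bounded over the finite-dimensional subspaces $E$ of $\cX$, then $\sd_t(\cX)$ has the same bound.
\item[(F2)] For $1\le t\le2$, every $L_t$ space embeds into an $L_1$ space with uniformly bounded distortion. For any $1\le t<\infty$, if $\sup_n\sd_t(\ell_r^n)<\infty$, then $r=2$, $r=t$ or $t<r<2$.
\item[(F3)] Every infinite-dimensional complemented subspace of $\ell_q$ is isomorphic to $\ell_q$.
\item[(F4)] Let $1<\rho\le2$, $n\ge2$, and let $Y^{(\rho)}\in\RR^n$ have independent standard symmetric $\rho$-stable entries. With constants depending only on $\rho$,
\[
\EE\Big|\sum_{c=1}^na_cY^{(\rho)}_c\Big|\asymp\norm{a}_\rho\quad(a\in\CC^n),\qquad
\EE\|Y^{(\rho)}\|_\rho\asymp
\begin{cases}(n\log n)^{1/\rho},&\rho<2,\\ n^{1/2},&\rho=2.\end{cases}
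\]
\end{enumerate}
For (F4) see \cite[Chapter~5]{LT}. The logarithm comes from the tails $\mathbb P(|Y^{(\rho)}_c|>u)\asymp u^{-\rho}$, $u\ge1$. Indeed, the sum of the $\rho$th powers of the entries of modulus at most $n^{1/\rho}$ has mean $\asymp n\log n$ and variance $O(n^2)$, while the other entries have expected $\ell_1$ norm $O(n^{1/\rho})$.

\begin{lemma}\label{l:S}
Let $\sS$ be as in \eqref{e:S}, and let $x_1,\dots,x_K\in E$ and $x_1',\dots,x_K'\in F$. Then
\begin{align}
\sum_k\sS(x_k,x_k')&\le3\,\EE\,\sS\Big(\sum_k\epsilon_kx_k,\sum_k\epsilon_k'x_k'\Big),\label{e:S1}\\
\sum_k\sS(x_k,x_k')&\le\max_{|z|=1}\sS\Big(\sum_kz^{-k}x_k,\sum_kz^kx_k'\Big)
+2\sum_{k<l}\sqrt{\sS(x_k,x_l')\,\sS(x_l,x_k')}.\label{e:S2}
\end{align}
\end{lemma}

\begin{proof}
Fix $j$ and put $a_k=\lambda_j(x_k)$, $b_k=\mu_j(x_k')$. Khintchine's inequality gives
\[
\sum_k|a_kb_k|\le\norm a_2\norm b_2\le3\,\EE\Big|\sum_k\epsilon_ka_k\Big|\;\EE\Big|\sum_k\epsilon_k'b_k\Big|,
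\]
and summation over $j$ proves \eqref{e:S1}. By separating a largest product $|a_kb_k|$ from the others we see that
\[
\sum_k|a_kb_k|\le\Big|\sum_ka_kb_k\Big|+2\sum_{k<l}\sqrt{|a_kb_l|\,|a_lb_k|}.
\]
The first term on the right is at most the mean of $|\sum_kz^{-k}a_k|\,|\sum_kz^kb_k|$ over the unit circle. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain \eqref{e:S2}.
\end{proof}

\begin{definition}\label{d:local}
Let $\mathscr Y$ be a family of Banach spaces. We say that $\cX$ is \emph{locally complemented} in $\mathscr Y$ with constant $C$, and write $\cX\prec_C\mathscr Y$, if the following holds. For all finite-dimensional $E\subseteq\cX$, $F\subseteq\cX'$ and all $\eta>0$ there are $\cY\in\mathscr Y$ and linear maps $A:E\to\cY$, $B:F\to\cY'$ with
\[
\norm A\norm B\le C+\eta,\qquad
\abs{\langle Ax,Bx'\rangle-\langle x,x'\rangle}\le\eta\norm x\norm{x'}.
\]
If the family consists of one space $\cY$, we write $\cX\prec_C\cY$.
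\end{definition}

Composing the maps shows that this relation is transitive, with multiplication of the constants.

\begin{lemma}\label{l:local}
\textup{(i)} If $\cX\prec_C\mathscr Y$, then each finite-dimensional subspace of $\cX$ embeds into a member of $\mathscr Y$ with distortion at most $C+\eta$, for any $\eta>0$. Moreover,
\[
\sd_t(\cX)\le C\sup_{\cY\in\mathscr Y}\sd_t(\cY),\qquad \chi(\cX)\le C\sup_{\cY\in\mathscr Y}\chi(\cY).
\]
\textup{(ii)} Let $A_\nu$ and $B_\nu$ be linear maps from dense subspaces of $\cX$ and $\cX'$ into $\cY_\nu$ and $\cY_\nu'$. Suppose that on these subspaces
\[
\limsup_{\nu\to\infty}\norm{A_\nu x}\le C_1\norm x,\qquad
\limsup_{\nu\to\infty}\norm{B_\nu x'}\le C_2\norm{x'},\qquad
\langle A_\nu x,B_\nu x'\rangle\to\langle x,x'\rangle.
\]
Then $\cX\prec_{C_1C_2}\{\cY_\nu\}$. It is enough that the maps be defined on each finite-dimensional subspace of the two dense subspaces for all large $\nu$.
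\end{lemma}

\begin{proof}
(i) Given $E$, choose $F$ such that each $x\in E$ has $|\langle x,x'\rangle|\ge(1-\eta)\norm x$ for some unit vector $x'\in F$. Then $\norm B\norm{Ax}\ge(1-2\eta)\norm x$. This proves the first assertion and, by (F1), the bound for $\sd_t$. For $\chi$, compose an expansion \eqref{e:S} on $A(E)\times B(F)$ with $A$ and $B$. The remaining bilinear form on $E\times F$ has norm at most $\eta$. Expanding it in fixed bases of $E$ and $F$ adds $O(\eta)$ to the constant.

(ii) After a small perturbation, $E$ and $F$ lie in the dense subspaces. On the unit spheres of $E$ and $F$ the three limit relations hold uniformly.
\end{proof}

\section{Positive Definite Functions and Reproducing Kernel Banach Spaces}\label{s:RKBS}

We put $\hat f(\xi)=(2\pi)^{-d/2}\int f(x)e^{-ix\cdot\xi}\ud x$ and $\check f(\xi)=\hat f(-\xi)$. For $m\ge0$ let $w(\xi)=(1+|\xi|^2)^{m/2}$, and let $\cA_q^m(\Rd)$ be the space of tempered distributions $f$ with $w\hat f\in L_q(\Rd)$, normed by $\|w\hat f\|_q$. For an open set $\Omega$, let $\cA_q^m(\Omega)$ be the space of restrictions to $\Omega$, with the quotient norm. It is a quotient of $L_q$, and hence reflexive. Each $u\in C_c^\infty(\Omega)$ acts on it by
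\begin{equation}\label{e:pairing}
\langle f,u\rangle=\int\hat f\,\check u\ud\xi,\qquad \norm u_{\cA_q^m(\Omega)'}=\norm{\check u/w}_p.
\end{equation}
These functionals separate points, so they are dense in the dual.

From now on $\Phi\in C(\Rd)\cap L_1(\Rd)$ is a positive definite function such that
\begin{equation}\label{e:decay}
\hat\Phi(\xi)\asymp(1+|\xi|^2)^{-\tau},\qquad 2\tau(\min\{p,q\}-1)>d.
\end{equation}
The second condition is the integrability assumption of \cite[Theorem~5.1]{FHY}. For any set $\Omega\subseteq\Rd$, the RKBS $\cB_\Phi^p(\Omega)$ consists of the restrictions of the functions with finite norm \eqref{e:norm}, and carries the quotient norm. For open $\Omega$ we therefore have, with equivalent norms,
\begin{equation}\label{e:identify}
\cB_\Phi^p(\Omega)=\cA_q^m(\Omega),\qquad m=2\tau/q>d/p.
\end{equation}
The same holds with $p$ and $q$ interchanged. When $m>d/p$, H\"older's inequality gives $\hat f\in L_1$, so the elements of $\cA_q^m(\Rd)$ are bounded continuous functions.

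\subsection{Curved Domains and Polyhedra}

\begin{definition}\label{d:curved}
An open set $\Omega\subseteq\Rd$, $d\ge2$, is \emph{curved} if there are orthonormal coordinates $(x_1,x')$, an open interval $V_1$, an open ball $V'\subseteq\RR^{d-1}$ and a $C^1$ function $\phi:V'\to V_1$ which is not affine, such that
\[
\Omega\cap(V_1\times V')=\{x\in V_1\times V':x_1>\phi(x')\}.
\]
A bounded Lipschitz domain is a \emph{polyhedron} if its boundary lies in finitely many hyperplanes. It is \emph{piecewise $C^1$} if its boundary is the closure of a finite union of connected, relatively open subsets which are $C^1$ hypersurfaces.
\end{definition}

No convexity is required. Every bounded $C^1$ domain in dimension $d\ge2$ is curved. If a piecewise $C^1$ domain is not curved, then each piece is locally flat and so lies in a hyperplane. Such a domain is thus a polyhedron.

\subsection{Extensions and Expansions on Polyhedra}

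\begin{theorem}\label{t:poly}
Let $\Omega$ be a polyhedron and $m>d/p$. Then there is a bounded linear extension operator $\mathcal E:\cA_q^m(\Omega)\to\cA_q^m(\Rd)$, and $\cA_q^m(\Omega)\cong\ell_q$.
\end{theorem}

\begin{proof}
Up to a null set, $1_\Omega$ is a finite sum of products of indicators of half-spaces. By the theorem of M.~Riesz, multiplication by $1_\Omega$ is bounded on $\cA_q^0(\Rd)$.

Since $\Omega$ is Lipschitz, $\overline\Omega$ is covered by finitely many open balls $V$, each with a truncated open convex cone $\Gamma$ with vertex $0$ such that $V+\Gamma\subseteq2V$ and $(\Omega\cap2V)+\Gamma\subseteq\Omega$. Here $2V$ is the concentric ball of twice the radius. Fix such a pair and an integer $L>m$. Choose $\varrho\in C_c^\infty(-\Gamma)$ with integral $1$ and vanishing moments of orders $1,\dots,L$. Put $\varrho_j=2^{jd}\varrho(2^j\cdot)$, $\phi_0=\psi_0=\varrho$, and $\phi_j=\varrho_j-\varrho_{j-1}$, $\psi_j=\varrho_j+\varrho_{j-1}$ for $j\ge1$. For $f\in\cA_q^m(\Rd)$ define
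\[
\mathcal E_Vf=\sum_{j\ge0}\psi_j*f_j,\qquad f_j=1_\Omega\,(\phi_j*f).
\]
With $u=2^{-j}(1+|\xi|^2)^{1/2}$ we have $|\hat\phi_j|\lesssim\min\{u^L,u^{-L}\}$ and $|\hat\psi_j|\lesssim\min\{1,u^{-L}\}$. Since $0<m<L$, it follows that $\sum_j2^{-jm}w|\hat\psi_j|\lesssim1$ and $\sum_j2^{jm}|\hat\phi_j|\lesssim w$. Hence the series converges in norm, and
\[
\|w\,\widehat{\mathcal E_Vf}\|_q^q\lesssim\sum_j2^{jmq}\|\hat f_j\|_q^q
\lesssim\sum_j2^{jmq}\|\hat\phi_j\hat f\|_q^q\lesssim\|w\hat f\|_q^q.
\]
By the choice of $\Gamma$, the values of $\mathcal E_Vf$ on $V$ depend only on $f|_\Omega$. At points of $\Omega\cap V$ the factor $1_\Omega$ has no effect, and there $\mathcal E_Vf=\lim_j\varrho_j*\varrho_j*f=f$. Multiplication by a function in $C_c^\infty$ is bounded on $\cA_q^m(\Rd)$ by Young's inequality, because $w(\xi+\xi')\lesssim w(\xi)w(\xi')$. A smooth partition of unity now gives $\mathcal E$.

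After a dilation we may assume $\overline\Omega\subset(-\pi,\pi)^d$. Let $\vartheta\in C_c^\infty((-\pi,\pi)^d)$ equal $1$ on $\Omega$, and consider the maps
\[
f\mapsto\big(w(k)\,\widehat{\vartheta\mathcal Ef}(k)\big)_{k\in\mathbb Z^d},\qquad
a\mapsto(2\pi)^{-d/2}\Big(\vartheta\sum_{k\in\mathbb Z^d}\frac{a_k}{w(k)}e^{ik\cdot x}\Big)\Big|_\Omega.
\]
Schur's test for the kernel $w(k-\xi)|\hat\vartheta(\pm(k-\xi))|$ shows that they are bounded from $\cA_q^m(\Omega)$ to $\ell_q$ and back. Their composition is the identity of $\cA_q^m(\Omega)$, so (F3) applies.
\end{proof}

\section{Calder\'on Spaces}\label{s:Calderon}

Let $H^r\subseteq L_r(\RR)$ be the Hardy space of the upper half-plane. The annihilator of $H^q$ under the pairing $\int gh\ud s$ is $H^p$. For $r\in\{p,q\}$ and $g\in L_r(\RR;\CC^n)$ put
\[
\norm g_{(r)}^r=\int_{-\infty}^0\norm{g(s)}_2^r\ud s+\int_0^\infty\norm{g(s)}_r^r\ud s.
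\]

\begin{definition}
Let $\cQ_n$ be the quotient of $\big(L_q(\RR;\CC^n),\norm\cdot_{(q)}\big)$ by $(H^q)^n$. Its dual is the \emph{Calder\'on space} $\cQ_n'=\big((H^p)^n,\norm\cdot_{(p)}\big)$.
\end{definition}

We denote the unit vectors of $\CC^n$ by $e_c$, and we put $\omega(z)=(\pi i)^{-1}\log z$. This function maps the upper half-plane onto the strip $0<\Real\zeta<1$. Its real part is $0$ on the positive axis and $1$ on the negative axis. In this section all implied constants depend only on $p$.

\subsection{Integral Norms on the Duals of Calder\'on Spaces}

For $0<\Real\zeta<1$, $z=e^{i\pi\zeta}$ and $a\in\CC^n$, let $\Delta_\zeta a\in\cQ_n$ be the class of the function $s\mapsto z^{1/p}a/(2\pi i(s-z))$. It depends analytically on $\zeta$, and Cauchy's formula gives
\[
\langle\Delta_\zeta a,h\rangle=z^{1/p}\sum_ca_ch_c(z),\qquad h\in\cQ_n'.
\]
Define $r(\theta)$ by $1/r(\theta)=(1-\theta)/q+\theta/2$. The next lemma is the usual interpolation of sequence spaces, with attention to the constant.

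\begin{lemma}\label{l:eval}
If $\theta=\Real\zeta\in(0,1)$, then
\[
\norm{\Delta_\zeta a}\lesssim(\sin\pi\theta)^{-1/p}\norm a_{r(\theta)},\qquad
\norm{\Delta_\theta a}\gtrsim\norm a_{r(\theta)}.
\]
\end{lemma}

\begin{proof}
Write $r=r(\theta)$, assume $\norm a_r=1$, and omit the coordinates with $a_c=0$. The function $\varphi_c=|a_c|^{r(1/2-1/q)(\omega-\zeta)}$ and its reciprocal belong to $H^\infty$, and $\varphi_c(z)=1$. Moreover, $|a_c\varphi_c|$ equals $|a_c|^{r/q}$ on the positive axis and $|a_c|^{r/2}$ on the negative axis. The functions $z^{1/p}a_c\varphi_c(s)/(2\pi i(s-z))$ also represent $\Delta_\zeta a$, and therefore
\[
\norm{\Delta_\zeta a}\le|z|^{1/p}\norm{(s-z)^{-1}}_q\lesssim(|z|/\operatorname{Im}z)^{1/p}=(\sin\pi\theta)^{-1/p}.
\]
For $\zeta=\theta$ take $h_c=\overline{a_c}\,|a_c|^{r-2}\varphi_c^{-1}/(s+i)$. Then $\norm h_{(p)}=\|(s+i)^{-1}\|_p$ and $|\langle\Delta_\theta a,h\rangle|=|z+i|^{-1}\ge1/2$.
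\end{proof}

Thus $\cQ_n$ contains $\ell_r^n$, uniformly in $n$, for each $r$ strictly between $2$ and $q$. For $q>2$ this already prevents an embedding into $L_t$. For $q<2$ each of these spaces does embed into $L_1$. We show that such embeddings cannot depend analytically on the exponent all the way to $r=2$.

\begin{theorem}\label{t:Qembed}
If $p\ne2$ and $1\le t<\infty$, then $\sup_n\sd_t(\cQ_n)=\infty$.
\end{theorem}

\begin{proof}
If $q>2$ or $t>2$, choose $r\neq t$ strictly between $2$ and $q$, and apply Lemma~\ref{l:eval} and (F2). By (F2) it remains to treat the case $q<2$, $t=1$.

Let $T:\cQ_n\to L_1(\mu)$ satisfy $\norm x\le\norm{Tx}\le D\norm x$, and suppose that $\eta:=1/\log n\le1/8$. The functions $b_c(\zeta)=T\Delta_\zeta e_c$ are analytic with values in $L_1(\mu)$, and they are bounded on the strip $\frac12+\eta\le\Real\zeta\le1-\eta$. Put $b=(b_1,\dots,b_n)$. By (F4) and Fubini's theorem,
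\[
\norm{b(\zeta)}_{L_1(\ell_\rho^n)}\asymp\EE\,\|T\Delta_\zeta Y^{(\rho)}\|_{L_1}
\]
for each of the exponents $\rho=r_0,r_1,2$, where $r_0=r(1/2)$ and $r_1=r(3/4)$. These satisfy $1<r_0<r_1<2$ and $2/r_1=1/r_0+1/2$. We also have $\norm a_{r(1/2+\eta)}\le\norm a_{r_0}$ and $\norm a_{r(1-\eta)}\le n^\eta\norm a_2=e\norm a_2$. Lemma~\ref{l:eval} and (F4) therefore yield
\begin{equation}\label{e:three}
\begin{aligned}
\norm{b(\zeta)}_{L_1(\ell_{r_0}^n)}&\lesssim D\,(n\log n)^{1/r_0}&&\text{if }\Real\zeta=\tfrac12+\eta,\\
\norm{b(\zeta)}_{L_1(\ell_2^n)}&\lesssim D\,n^{1/2}(\log n)^{1/p}&&\text{if }\Real\zeta=1-\eta,\\
\norm{b(3/4)}_{L_1(\ell_{r_1}^n)}&\gtrsim(n\log n)^{1/r_1}.
\end{aligned}
\end{equation}

The harmonic measure of the strip at its central point $3/4$ is $\frac12(P_0+P_1)$, where $P_0$ and $P_1$ are probability measures on the left and right boundary lines. Define nonnegative elements of $L_1(\mu)$ by
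\[
x_c=\int|b_c(\zeta)|\ud P_0(\zeta),\qquad y_c=\int|b_c(\zeta)|\ud P_1(\zeta).
\]
The Poisson formula for $e^{u(\zeta-3/4)}b_c(\zeta)$, $u\in\RR$, shows that $|b_c(3/4)|\le\frac12(\lambda^{-1}x_c+\lambda y_c)$ almost everywhere, for each $\lambda>0$. Taking the infimum over rational $\lambda$, we get $|b_c(3/4)|\le\sqrt{x_cy_c}$. By H\"older's inequality,
\[
\norm{b(3/4)}_{L_1(\ell_{r_1}^n)}^2\le\norm x_{L_1(\ell_{r_0}^n)}\norm y_{L_1(\ell_2^n)}.
\]
By Minkowski's inequality, the two factors on the right obey the first two bounds in \eqref{e:three}. Consequently
\[
(n\log n)^{1/r_0+1/2}\lesssim D^2(n\log n)^{1/r_0}\,n^{1/2}(\log n)^{1/p}.
\]
Thus $D^2\gtrsim(\log n)^{1/2-1/p}$, which tends to infinity because $p>2$.
\end{proof}

\subsection{Unconditional Expansions in Calder\'on Spaces}

\begin{theorem}\label{t:Qlust}
If $p\ne2$, then $\sup_n\chi(\cQ_n)=\infty$.
\end{theorem}

\begin{proof}
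Suppose that $\chi(\cQ_n)<\Lambda$ for all $n$. Put $p_0=\max\{p,2\}$, $p_1=\min\{p,2\}$ and $\gamma=1/p_1-1/p_0>0$. Let $J_0$ and $J_1$ be the half-lines on which $\norm\cdot_{(p)}$ uses the norms of $\ell_{p_0}^n$ and $\ell_{p_1}^n$, respectively.

Fix integers $K,L\ge2$ and let $n=L^K$. Take $\varphi=L^{-\gamma\omega}$ if $p>2$, and $\varphi=L^{-\gamma(1-\omega)}$ if $p<2$. Then $\varphi^{\pm1}\in H^\infty$, $|\varphi|=1$ on $J_0$, and $|\varphi|=L^{-\gamma}$ on $J_1$. For $1\le k\le K$ define
\[
h_k=\frac{\varphi^k}{s+i},\qquad g_k=1_{J_0}\frac{\varphi^{-k}}{s+i}\equiv-1_{J_1}\frac{\varphi^{-k}}{s+i}\pmod{H^q}.
\]
We have $|\int g_kh_k\ud s|=1$. Choose an expansion \eqref{e:S} on the spans of the vectors $g_ke_c\in\cQ_n$ and $h_ke_c\in\cQ_n'$, and write $\sS_c(k,l)=\sS(g_ke_c,h_le_c)$. Then
\begin{equation}\label{e:diag}
\sS_c(k,k)\ge1,\qquad \sS_c(k,l)\lesssim\Lambda\quad\text{for all }k,l.
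\end{equation}

Let $k<l$, and let $a,a'\in\CC^n$ each have $L^l$ entries $\pm1$ and all other entries zero. Using the second representative of $g_k$, we find
\[
\norm{g_ka}_{\cQ_n}\lesssim L^{k\gamma}L^{l-l/p_1},\qquad
\norm{h_la'}_{(p)}\lesssim L^{l/p_0}+L^{-l\gamma}L^{l/p_1}=2L^{-l\gamma}L^{l/p_1}.
\]
The product of these norms is $\lesssim L^{l-\gamma}$. Split $\{1,\dots,n\}$ into blocks of size $L^l$ and apply \eqref{e:S1} to each block. This gives $n^{-1}\sum_c\sS_c(k,l)\lesssim\Lambda L^{-\gamma}$. We can therefore fix one index $c$ such that
\begin{equation}\label{e:offdiag}
\sS_c(k,l)\lesssim K^2\Lambda L^{-\gamma}\quad\text{for all }k<l.
\end{equation}

In the variable $u=\log|s|$, the restriction of $\varphi$ to $J_0$ is $\exp(\pm i\pi^{-1}\gamma u\log L)$, whose period is bounded independently of $L$. For $r\in\{p,q\}$ the measure $|s+i|^{-r}\ud s$ has density at most $e^{-\min\{1,r-1\}|u|}$ in this variable. On $J_1$ we have $\sum_k|\varphi|^k\lesssim1$. Hence, for unimodular $\alpha_k$ and $\beta_k$,
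\[
\Big\|\sum_k\alpha_kg_k\Big\|_q\lesssim\Big\|\sum_k\alpha_ke^{-iku}\Big\|_{L_q(0,2\pi)},\qquad
\Big\|\sum_k\beta_kh_k\Big\|_p\lesssim\Big\|\sum_k\beta_ke^{iku}\Big\|_{L_p(0,2\pi)}.
\]
The right sides do not change if $\alpha_k,\beta_k$ are replaced by $z^{-k}\alpha_k,z^k\beta_k$ with $|z|=1$. On the side with the larger exponent, Khintchine's inequality lets us choose signs for which the norm is $\lesssim K^{1/2}$. On the other side we take all coefficients equal to $1$. This is a Dirichlet kernel, of norm $\lesssim K^{1-1/\min\{p,q\}}=K^{1/2-\gamma}$.

Now apply \eqref{e:S2} to $x_k=\alpha_kg_ke_c$ and $x_k'=\beta_kh_ke_c$. By \eqref{e:diag} and \eqref{e:offdiag},
\[
K\lesssim\Lambda K^{1-\gamma}+\Lambda K^3L^{-\gamma/2}.
\]
Letting $L\to\infty$, we obtain $K^\gamma\lesssim\Lambda$ for every $K$, a contradiction.
\end{proof}

\section{Constructing Calder\'on Spaces by Curved Boundaries}\label{s:construct}

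For $v\in\Rd\setminus\{0\}$ and $1<r<\infty$, let $H_v^r$ be the space of all $U\in L_r(\Rd)$ such that $s\mapsto U(\xi+sv)$ belongs to $H^r$ for almost every $\xi$. Equivalently, $\hat U$ is supported in $\{x:v\cdot x\ge0\}$. Two standard consequences of the theorem of M.~Riesz are that $H_v^p$ is the annihilator of $H_v^q$, and that
\[
\cD_v=\{\check u:u\in C_c^\infty(\{x:v\cdot x>0\})\}
\]
is dense in $H_v^r$. For nonzero vectors $v_1,\dots,v_N$ we define
\[
\cZ(v_1,\dots,v_N)=L_q(\Rd;\ell_2^N)\Big/\prod_{j=1}^NH_{v_j}^q.
\]
Its dual is $\prod_jH_{v_j}^p$ with the norm of $L_p(\Rd;\ell_2^N)$. These spaces connect $\cQ_n$ with $\cA_q^m(\Omega)$.

\begin{lemma}\label{l:strips}
Let $I$ be an interval of positive length. Let $\mathscr Z_I$ be the family of all spaces $\cZ\big((1,\sigma_1),\dots,(1,\sigma_N)\big)$ on $\RR^2$ with $N\ge1$ and $\sigma_j\in I$. Then $\cQ_n\prec_1\mathscr Z_I$ for every $n$.
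\end{lemma}

\begin{proof}
A linear change of variables reduces the proof to $I=[0,1]$. We fix $n$ and construct strips of $n$ colors in the $(s,y)$-plane. In the limit the colors will be separated for $s>0$ and completely mixed for $s<0$.

\emph{The strips.} For an integer $k\ge1$ put $\eta=k^{-1/4}$ and $t_l=(l-k)/\sqrt k$, $1\le l\le k$. For $j=(j_1,\dots,j_k)\in\{0,1\}^k$ let
\[
y_j(s)=\sum_{l=1}^kj_l2^{-l}(s-t_l),\qquad S_j=\{(s,y):0\le y-y_j(s)<\eta2^{-k}\}.
\]
The slopes $\sigma_j$ of these strips are distinct and lie in $[0,1]$. The function $M=\sum_j1_{S_j}$ satisfies $\int M(s,y)\ud y=\eta$ for every $s$.

Let $s\ge\eta$, and suppose that $j$ and $j'$ first differ in position $l_0$. The numbers $s-t_l$ are at least $\eta$ and decrease with $l$. Thus
\[
|y_j(s)-y_{j'}(s)|\ge(s-t_{l_0})\Big(2^{-l_0}-\sum_{l_0<l\le k}2^{-l}\Big)\ge\eta2^{-k},
\]
so the strips are disjoint in the region $s\ge\eta$.

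Next fix $s<0$, and let $E_s=\{y:M(s,y)>0\}$. For large $k$ there is an $l_0$ with $t_{l_0}\le s<t_{l_0+1}$. Then $k-l_0\ge|s|\sqrt k$, and $0<t_l-s\le(l-l_0)/\sqrt k$ for $l>l_0$. Grouping the strips by their first $l_0$ digits, we cover $E_s$ by $2^{l_0}$ intervals of length $2^{1-l_0}/\sqrt k+\eta2^{-k}$. Hence
\begin{equation}\label{e:compress}
|E_s|/\eta\le2k^{-1/4}+2^{-|s|\sqrt k}\to0\qquad(k\to\infty).
\end{equation}

\emph{The colors.} Give each strip an independent uniform color $c(j)\in\{1,\dots,n\}$. Put $M_c=\sum_{c(j)=c}1_{S_j}$, $\rho_c=nM_c/\eta$ and $\rho=M/\eta$. At each point $nM_c$ has mean $M$ and variance at most $nM$. Therefore
\[
\EE\int|\rho_c-\rho|(s,y)\ud y\le\eta^{-1}\int\sqrt{nM(s,y)}\ud y\le\sqrt{n|E_s|/\eta}\le\sqrt n.
\]
Sum this over $c$ and integrate against $e^s\ud s$ on $(-\infty,0)$. By \eqref{e:compress} the result tends to zero. We can thus fix colorings, along a subsequence of $k$, such that $\int|\rho_c-\rho|\ud y\to0$ for all $c$ and almost all $s<0$. The number $\int\rho_c\ud y$ does not depend on $s$. It is at most $n$, and it tends to $1$.

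For $r\in\{p,q\}$ and almost every $s$ we now have, for all $a\in\CC^n$,
\begin{equation}\label{e:slices}
\int\Big(\sum_c|a_c|^2\rho_c(s,y)^{2/r}\Big)^{r/2}\ud y\longrightarrow
\begin{cases}\norm a_2^r,&s<0,\\ \norm a_r^r,&s>0.\end{cases}
\end{equation}
The first case follows from $|\rho_c^{1/r}-\rho^{1/r}|^r\le|\rho_c-\rho|$, and the second from disjointness. The left side never exceeds $n\norm a_1^r$.

\emph{The maps.} On each line of slope $\sigma_j$ in $S_j$, the function $\psi=(1/p-1/2)\log M_{c(j)}$ is bounded and has compact support in $s$. Let $\tilde\psi$ be its Hilbert transform along the line, and put $O_j=\exp(\psi+i\tilde\psi)$. This is a measurable function on $S_j$ with
\[
|O_j|=M_{c(j)}^{1/p-1/2},\qquad |O_j|^{-1}=M_{c(j)}^{1/q-1/2},
\]
and $O_j^{\pm1}\in H^\infty$ on each of these lines. For $g\in L_q(\RR;\CC^n)$ and $h\in(H^p)^n$ define
\[
(A_kg)_j=(n/\eta)^{1/q}\,g_{c(j)}(s)\,O_j^{-1},\qquad
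(B_kh)_j=(n/\eta)^{1/p}\,h_{c(j)}(s)\,O_j
\]
on $S_j$, and let both vanish outside $S_j$. Then $A_k$ maps $(H^q)^n$ into $\prod_jH_{(1,\sigma_j)}^q$, so it acts between the quotient spaces. Likewise $B_k$ takes values in $\prod_jH_{(1,\sigma_j)}^p$. Moreover,
\[
\sum_j|(A_kg)_j|^2=\sum_c|g_c|^2\rho_c^{2/q},\qquad
\sum_j|(B_kh)_j|^2=\sum_c|h_c|^2\rho_c^{2/p},\qquad
\sum_j(A_kg)_j(B_kh)_j=\sum_cg_ch_c\rho_c.
\]
By \eqref{e:slices} and dominated convergence, $\norm{A_kg}_{L_q(\ell_2)}\to\norm g_{(q)}$ and $\norm{B_kh}_{L_p(\ell_2)}\to\norm h_{(p)}$. The last identity gives $\langle A_kg,B_kh\rangle\to\langle g,h\rangle$. After taking the infimum over the representatives $g$ of a class, we can apply Lemma~\ref{l:local}(ii).
\end{proof}

\begin{lemma}\label{l:blowup}
Let $\Omega$ be curved and $m\ge0$. There is an interval $I$ of positive length such that $\cZ\prec_C\cA_q^m(\Omega)$ for every $\cZ\in\mathscr Z_I$. The constant $C$ depends only on $p$.
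\end{lemma}

\begin{proof}
Let $\phi$ be as in Definition~\ref{d:curved}. The vectors $(1,-\nabla\phi)$ are inner normals of $\partial\Omega$. One component of $-\nabla\phi$, say the first, is continuous and not constant. Let $I$ be its range. Given $\sigma_1,\dots,\sigma_N\in I$, choose boundary points $x^{(j)}$ with inner normals $v_j=(1,\sigma_j,v_j'')$, where $v_j''\in\RR^{d-2}$.

We first show that
\begin{equation}\label{e:lift}
\cZ\big((1,\sigma_1),\dots,(1,\sigma_N)\big)\prec_1\cZ(v_1,\dots,v_N).
\end{equation}
For $d=2$ there is nothing to prove. For $d>2$ and $r\in\{p,q\}$, send a function $G_j\in L_r(\RR^2)$ to
\[
R^{-(d-2)/r}\,G_j(s,y)\,1_{[0,R]^{d-2}}(\xi''-sv_j''),\qquad(s,y,\xi'')\in\Rd.
\]
These maps preserve the pairing and take $H_{(1,\sigma_j)}^r$ into $H_{v_j}^r$. By dominated convergence, omitting the shift $sv_j''$ changes the image by $o(1)$ in $L_r$ as $R\to\infty$. Without the shifts the maps preserve the norm of $L_r(\ell_2^N)$. So \eqref{e:lift} follows from Lemma~\ref{l:local}(ii).

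It remains to prove that $\cZ(v_1,\dots,v_N)\prec_C\cA_q^m(\Omega)$. Let $W$ be a compact subset of $\{x:v_j\cdot x>0\}$. Since the boundary is differentiable at $x^{(j)}$, for all large $R$ we have
\begin{equation}\label{e:sides}
x^{(j)}+W/R\subseteq\Omega,\qquad (x^{(j)}-W/R)\cap\Omega=\emptyset.
\end{equation}
Choose distinct unit vectors $b_\epsilon\in\Rd$ indexed by $\epsilon\in\{\pm1\}^N$, and let $w_R=w(R^2b_\epsilon)$, which does not depend on $\epsilon$. For Schwartz functions $G_j$ and for $U_j\in\cD_{v_j}$ put
\[
G^\epsilon(\xi)=\sum_j\epsilon_je^{-iRx^{(j)}\cdot\xi}G_j(\xi),\qquad
U^\epsilon(\xi)=\sum_j\epsilon_je^{iRx^{(j)}\cdot\xi}U_j(\xi).
\]
Define $f=A_RG$ and $u=B_RU$ by
\[
\hat f(R\xi)=\frac{w_R^{-1}}{(2^NR^d)^{1/q}}\sum_\epsilon G^\epsilon(\xi-Rb_\epsilon),\qquad
\check u(R\xi)=\frac{w_R}{(2^NR^d)^{1/p}}\sum_\epsilon U^\epsilon(\xi-Rb_\epsilon).
\]
Thus $f$ is a linear combination of modulations of the functions $\check G_j(R(x-x^{(j)}))$, and $u$ is a linear combination of modulations of the functions $\hat U_j(R(x-x^{(j)}))$. By \eqref{e:sides}, $u\in C_c^\infty(\Omega)$ for large $R$. If $G_j\in\cD_{v_j}$ for all $j$, then \eqref{e:sides} also gives $f|_\Omega=0$ for large $R$.

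The ratio $w(R^2b_\epsilon+R\xi)/w_R$ tends to $1$ for each $\xi$. By treating the cases $|\xi|\le R/2$ and $|\xi|>R/2$ separately, we see that this ratio and its reciprocal are $O((1+|\xi|)^{2m})$, uniformly for $R\ge1$. The functions $G^\epsilon$ and $U^\epsilon$ have rapidly decreasing majorants independent of $R$, and the distances between the points $Rb_\epsilon$ tend to infinity. Consequently
\[
\|w\hat f\|_q^q=\EE\norm{G^\epsilon}_q^q+o(1),\qquad
\norm{\check u/w}_p^p=\EE\norm{U^\epsilon}_p^p+o(1),
\]
and
\[
\langle f,u\rangle=\EE\int G^\epsilon U^\epsilon\ud\xi+o(1)=\sum_j\int G_jU_j\ud\xi+o(1).
\]
Khintchine's inequality and \eqref{e:pairing} now give
\[
\limsup_{R\to\infty}\norm{A_RG}_{\cA_q^m(\Omega)}\le C_q\norm G_{L_q(\ell_2^N)},\qquad
\limsup_{R\to\infty}\norm{B_RU}_{\cA_q^m(\Omega)'}\le C_p\norm U_{L_p(\ell_2^N)}.
\]
The first upper limit is unchanged if an element of $\prod_j\cD_{v_j}$ is added to $G$. By density, it is at most $C_q$ times the norm of the class of $G$ in $\cZ(v_1,\dots,v_N)$. The classes of Schwartz functions form a dense subspace, on which we choose representatives linearly. Lemma~\ref{l:local}(ii) completes the proof.
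\end{proof}

The two lemmas and transitivity give the structure theorem.

\begin{theorem}\label{t:structure}
Let $\Omega\subseteq\Rd$ be curved and $m\ge0$. Then $\cQ_n\prec_C\cA_q^m(\Omega)$ for all $n$, with a constant $C$ depending only on $p$.
\end{theorem}

We combine it with Lemma~\ref{l:local}(i), Lemma~\ref{l:eval} and Theorems~\ref{t:Qembed} and~\ref{t:Qlust} to obtain the main result.

\begin{theorem}\label{t:curved}
Let $\Omega\subseteq\Rd$ be curved and $p\ne2$. Let $\cX=\cA_q^m(\Omega)$ with $m\ge0$, or let $\cX=\cB_\Phi^p(\Omega)$ with $\Phi$ as in \eqref{e:decay}. Then the following hold.
\begin{enumerate}
\item[(i)] For each $r$ strictly between $2$ and $q$, the spaces $\ell_r^n$ embed into $\cX$ with distortion bounded independently of $n$.
\item[(ii)] $\cX$ is not isomorphic to a subspace of $L_t(\mu)$ for any $1\le t<\infty$ and any measure $\mu$.
\item[(iii)] $\chi(\cX)=\chi(\cX')=\infty$. In particular, neither $\cX$ nor $\cX'$ has an unconditional basis or is isomorphic to a complemented subspace of a Banach lattice.
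\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:dichotomy}
Let $\Omega$ be a bounded piecewise $C^1$ domain, let $p\neq2$, and let $\Phi$ satisfy \eqref{e:decay}. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Omega$ is a polyhedron.
\item[(b)] $\cB_\Phi^p(\Omega)'\cong\cB_\Phi^q(\Omega)$.
\item[(c)] $\cB_\Phi^p(\Omega)\cong\ell_q$.
\item[(d)] There is a bounded linear extension operator from $\cB_\Phi^p(\Omega)$ to $\cB_\Phi^p(\Rd)$.
\item[(e)] $\cB_\Phi^p(\Omega)$ is isomorphic to a subspace of some $L_t(\mu)$ with $1\le t<\infty$.
\item[(f)] $\cB_\Phi^p(\Omega)$ has local unconditional structure.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:identify} and Theorem~\ref{t:poly}, applied to both exponents, (a) implies (b), (c) and (d). Clearly (c) implies (e) and (f). Since $\cB_\Phi^p(\Rd)\cong L_q$, (d) implies (e). If (b) holds, then reflexivity gives $\cB_\Phi^p(\Omega)\cong\cB_\Phi^q(\Omega)'$. The latter space is the dual of a quotient of $L_p$, and hence a subspace of $L_q$. So (b) implies (e). Finally, if (a) fails, then $\Omega$ is curved, and Theorem~\ref{t:curved} excludes (e) and (f).
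\end{proof}

\begin{remark}
Complex conjugation is bounded on these spaces. The theorem is therefore unchanged if (b) is read with antilinear isomorphisms, as in \cite{FHY}. On a polyhedron we do not claim that the pairing in (b) is the one induced by $\Phi(x-y)$. Some condition such as \eqref{e:decay} is necessary. For a Gaussian $\Phi$ all functions in $\cB_\Phi^p(\Rd)$ are entire, so $\cB_\Phi^p(\Omega)\cong L_q$ for every nonempty open set $\Omega$.
\end{remark}

\section{Examples for Mat\'ern Functions and Band-Limited Functions}\label{s:examples}

The Mat\'ern function $\Phi$ with $\hat\Phi(\xi)=(\theta^2+|\xi|^2)^{-\tau}$, $\theta>0$, satisfies \eqref{e:decay} for $p=4$ when $\tau>3d/2$. This is the principal example of \cite{FHY}. By Theorem~\ref{t:dichotomy}, $\cB_\Phi^4(\Omega)$ is a copy of $\ell_{4/3}$ when $\Omega$ is a square. When $\Omega$ is a disc, it is not isomorphic to any of the $p$-norm spaces built from Mercer series in \cite{XY}, for any kernel and any exponent.

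The obstruction can be seen on finite data. Let $X=\{x_1,\dots,x_N\}\subset\Omega$. The norm of a data vector in $\cB_\Phi^p(X)$ is the norm of its minimal interpolant, which is the quantity penalized by the SVM. The dual of $\cB_\Phi^p(X)$ is the span of the point evaluations $\delta_{x_k}$ in $\cB_\Phi^p(\Omega)'$, and
\begin{equation}\label{e:gram}
\Big\|\sum_kc_k\delta_{x_k}\Big\|^p=(2\pi)^{-d/2}\int_{\Rd}\hat\Phi(\xi)^{p-1}\Big|\sum_kc_ke^{ix_k\cdot\xi}\Big|^p\ud\xi.
\end{equation}
For $p=2$ this is the quadratic form of the Gram matrix, and a Cholesky factorization diagonalizes it. For $p=4$ it is the quartic form of the Gram tensor,
\[
\mathcal K_X(c)=\sum_{k_1,k_2,k_3,k_4}c_{k_1}\overline{c_{k_2}}c_{k_3}\overline{c_{k_4}}\,
\Phi_3(x_{k_1}-x_{k_2}+x_{k_3}-x_{k_4}),\qquad \hat\Phi_3=\hat\Phi^3.
\]

\begin{corollary}\label{c:data}
Let $\Omega$ be bounded and curved, let $p\ne2$, and let $\Phi$ satisfy \eqref{e:decay}. Let $X_\nu\subset\Omega$ be any finite sets with $\sup_{x\in\Omega}\operatorname{dist}(x,X_\nu)\to0$. Then
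\[
\chi\big(\cB_\Phi^p(X_\nu)\big)\to\infty,\qquad \sd_t\big(\cB_\Phi^p(X_\nu)\big)\to\infty\quad(1\le t<\infty).
\]
In particular, the norms of any linear interpolation operators $\cB_\Phi^p(X_\nu)\to\cB_\Phi^p(\Rd)$ tend to infinity. If $p=4$ and square matrices $\mathsf L_\nu$ satisfy
\[
\norm{\mathsf L_\nu c}_4^4\le\mathcal K_{X_\nu}(c)\le C_\nu\norm{\mathsf L_\nu c}_4^4\quad\text{for all }c,
\]
then $C_\nu\to\infty$.
\end{corollary}

\begin{proof}
Let $\pi_\nu(x)$ be a measurably chosen point of $X_\nu$ nearest to $x$. Put $A_\nu f=f|_{X_\nu}$, and $B_\nu u=\int u(x)\delta_{\pi_\nu(x)}\ud x$ for $u\in C_c^\infty(\Omega)$. By \eqref{e:gram} and dominated convergence, $\norm{\delta_x-\delta_y}\to0$ uniformly as $|x-y|\to0$. So $B_\nu u\to u$ in $\cB_\Phi^p(\Omega)'$, while $\norm{A_\nu}\le1$. Lemma~\ref{l:local}(ii) gives $\cB_\Phi^p(\Omega)\prec_1\{\cB_\Phi^p(X_\nu)\}$ along every subsequence. The two limits follow from Lemma~\ref{l:local}(i) and Theorem~\ref{t:curved}. Finally, the norm of a linear interpolation operator is an upper bound for $\sd_q(\cB_\Phi^p(X_\nu))$, and $C_\nu^{1/4}$ is an upper bound for $\chi(\cB_\Phi^4(X_\nu))$.
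\end{proof}

Next let $m=0$, and let $\mathbb B$ be the open unit ball of $\Rd$. By \eqref{e:pairing}, the dual of $\cA_q^0(\mathbb B)$ is the closure of $\{\check u:u\in C_c^\infty(\mathbb B)\}$ in $L_p$. Dilation and mollification of the Fourier transform identify this closure with the Paley--Wiener space
\[
PW_p=\{U\in L_p(\Rd):\operatorname{supp}\hat U\subseteq\overline{\mathbb B}\}.
\]
For a cube, the sampling theorem makes the corresponding space isomorphic to $\ell_p$. For the ball, Theorem~\ref{t:curved} and duality give the following.

\begin{corollary}\label{c:PW}
Let $d\ge2$ and $p\ne2$. Then $PW_p$ is not isomorphic to a quotient of $L_t(\mu)$ for any $1<t<\infty$. In particular, there are no atoms $U_k$ for which $a\mapsto\sum_ka_kU_k$ maps $\ell_p$ boundedly onto $PW_p$. The dual of $PW_p$ is not isomorphic to $PW_q$, and $PW_p$ has no local unconditional structure.
\end{corollary}

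Finally, let $\mathcal M$ be a smooth compact Riemannian manifold without boundary, of dimension $d\ge2$. Let $\Pi_\nu^p\subset L_p(\mathcal M)$ be the span of the eigenfunctions of $-\Delta_{\mathcal M}$ with eigenvalues at most $\nu^2$. On a sphere these are the spherical polynomials of bounded degree. On a flat torus they are the trigonometric polynomials with frequencies in a ball.

\begin{corollary}\label{c:manifold}
If $p\ne2$, then $\chi(\Pi_\nu^p)\to\infty$ and $\sd_t((\Pi_\nu^p)')\to\infty$ for each $1\le t<\infty$ as $\nu\to\infty$. In particular, the Banach--Mazur distance from $\Pi_\nu^p$ to $\ell_p^N$, $N=\dim\Pi_\nu^p$, tends to infinity.
\end{corollary}

\begin{proof}
We give $\mathcal M$ the measure $\nu^d\,\mathrm{vol}$, which does not affect the assertions. Take normal coordinates $\xi$ at a point, and a smooth cutoff $\vartheta$ supported in the chart and equal to $1$ near $0$. Put $D_\nu U(\xi)=\vartheta(\xi)U(\nu\xi)$. The maps $D_\nu:L_r(\Rd)\to L_r(\mathcal M)$ are uniformly bounded for $1\le r\le\infty$. Moreover, $\norm{D_\nu U}_r\to\norm U_r$ for $r<\infty$, and $\int D_\nu G\,D_\nu U\to\int GU$ for $G\in L_q$, $U\in L_p$.

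Let $T_\nu=-\nu^{-2}\Delta_{\mathcal M}$, and let $T=-\Delta$ on $\Rd$. We claim that
\begin{equation}\label{e:transplant}
\norm{\psi(T_\nu)D_\nu U-D_\nu\psi(T)U}_r\to0
\qquad(\psi\in C_c^\infty(\RR),\ U\in L_r(\Rd),\ 1<r<\infty).
\end{equation}
For a Schwartz function $V$, the coordinate expression of $T_\nu$ shows that $\norm{T_\nu D_\nu V-D_\nu TV}_2\to0$. Taking $V=(T\pm i)^{-1}U$ and using density, we obtain the limit in \eqref{e:transplant} for $r=2$ and $\psi(\lambda)=(\lambda\pm i)^{-1}$. The functions $\psi\in C_0(\RR)$ for which this limit holds on all of $L_2$ form a closed algebra. By the Stone--Weierstrass theorem this algebra is $C_0(\RR)$. For $\psi\in C_c^\infty(\RR)$, the operators $\psi(T_\nu)$, $\nu\ge1$, are uniformly bounded on $L_r(\mathcal M)$ for $1\le r\le\infty$ \cite[Corollary~2.2]{BGT}. H\"older's inequality now proves \eqref{e:transplant} for Schwartz functions $U$, and density proves it in general.

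Let $u\in C_c^\infty(\mathbb B)$. Choose $\psi$ supported in $(-1,1)$ with $\psi(|x|^2)=1$ on the support of $u$. By \eqref{e:transplant}, the distance in $L_p$ from $D_\nu\check u$ to $\Pi_\nu^p$ tends to zero. Choosing approximants on an algebraic basis, we obtain linear maps $B_\nu:C_c^\infty(\mathbb B)\to\Pi_\nu^p$ with $\norm{B_\nu u-D_\nu\check u}_p\to0$ for every $u$.

For $f\in\cA_q^0(\Rd)$, let $A_\nu f\in(\Pi_\nu^p)'$ be integration against $D_\nu\hat f$. Suppose that $f$ vanishes on $(1+\eta)\mathbb B$ for some $\eta>0$. Choose $\psi=1$ on $[0,1]$ such that $\psi(|x|^2)$ is supported in $(1+\eta)\mathbb B$. Then $\psi(T)\hat f=0$, while the symmetric operator $\psi(T_\nu)$ is the identity on $\Pi_\nu^p$. So \eqref{e:transplant} gives $\norm{A_\nu f}\to0$. By dilation, the same holds whenever $f|_{\mathbb B}=0$. Therefore $\limsup_\nu\norm{A_\nu f}\le\norm{f|_{\mathbb B}}_{\cA_q^0(\mathbb B)}$ for all $f$.

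We also have $\langle A_\nu f,B_\nu u\rangle\to\langle f,u\rangle$. Lemma~\ref{l:local}(ii) shows that $\cA_q^0(\mathbb B)\prec_1\{(\Pi_\nu^p)'\}$ along every sequence $\nu\to\infty$. Lemma~\ref{l:local}(i) and Theorem~\ref{t:curved} finish the proof.
\end{proof}

The limits in Corollaries~\ref{c:data} and~\ref{c:manifold} are qualitative. Their rates of growth are not determined here.

\end{document}
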